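\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bff}{\boldsymbol f}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Contact Sets in Multimarginal Optimal Transport:\\ Generic Dimension and Stable Fractal Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
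We study the dimension of optimal plans for $K\ge3$ marginals on $[0,1]^d$. For a generic cost of class $\cC^r$, $r\ge2$, the support of every optimal plan, for every choice of marginals, has Hausdorff dimension at most $rd/2$. This bound does not involve $K$, and for $r=2$ it is the dimension of a graph. After a random $\cC^r$ perturbation of the cost, it also holds for the upper box dimension. For $r>2$, dimension larger than $d$ cannot be removed by perturbation: every cost in a nonempty open set has, for suitable marginals, a unique optimal plan whose support has Hausdorff dimension greater than $d$. For three marginals on the line, every $\cC^3$ cost whose three mixed derivatives have positive product at some interior point has such plans, of dimension at least $6/5-\eps$. The exponent $rd/2$ is sharp in the limit of many marginals, for Hausdorff dimension when $r\le3$ and for packing dimension for every $r$. The upper bound comes from the entropy of the class of mutually $c$-conjugate potentials. The examples are Cantor sets built from digit expansions of Ruzsa--Szemer\'edi type.
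\end{abstract}

\noindent\textbf{MSC classification.} 49Q22; 49N15; 28A80.

\section{Introduction}

For two marginals in dimension $d$, a nondegenerate $\cC^2$ cost confines every optimal plan to a set of dimension $d$~\cite{MPW}. In multimarginal optimal transport (MOT) the situation is less uniform. Some costs produce graphs over the first variable~\cite{GS,KP}, whereas $|x_1+\dots+x_K|^2$ has optimal plans of dimension $(K-1)d$. The general upper bound is due to Pass~\cite{P12,P15} and is expressed through the mixed second derivatives of the cost. For even $K$, it gives $Kd/2$ under a generic nondegeneracy condition. The standard high-dimensional examples rest on exact algebraic identities. We ask which dimensions survive a perturbation of the cost.

Let $X=X_1\times\dots\times X_K$, with $X_k=[0,1]^d$ and $K\ge3$. An optimal plan attains
\[
\mathsf{MOT}_c(\boldsymbol\mu)=\min_{\pi\in\Pi(\boldsymbol\mu)}\int_X c\,d\pi ,
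\]
where $\Pi(\boldsymbol\mu)$ is the set of couplings of $\boldsymbol\mu=(\mu_1,\dots,\mu_K)$. Cheryala, Alaya and Bouzebda~\cite{CAB} show that a single compact class $\cN_c$ of mutually $c$-conjugate potentials contains a dual maximizer for every $\boldsymbol\mu$, and that this class is Lipschitz in $c$. Every optimal support therefore lies in the contact set of a member of $\cN_c$. Our starting point is that one generic condition on $c$ can control all these sets at once.

\paragraph{A bound independent of the number of marginals.}
For $r\ge2$ and a residual set of costs in $\cC^r(X)$, every contact set $\Gamma$ satisfies
\begin{equation}\label{eq:main}
\dim_H\Gamma\le \frac{rd}{2}
\end{equation}
(Theorem~\ref{thm:generic}). In particular, for a generic $\cC^2$ cost, all optimal supports have Hausdorff dimension at most $d$. The reason is a count. At scale $\delta$, a $\cC^r$ cost can be perturbed independently by about $\delta^r$ in each cell. Potentials carry only $\delta^{-rd/2}$ bits at that precision, and each contact cell uses up a fixed number of them.

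\paragraph{Stable fractal plans.}
The growth with $r$ in \eqref{eq:main} is a real phenomenon. For $K=3$ and $2<r\le3$, every $\cC^r$ cost in a nonempty $\cC^2$-open set has, for suitable marginals, a unique optimal plan whose support has Hausdorff dimension at least
\[
d+\frac{d(r-2)}{dr+2}-\eps
\]
(Theorem~\ref{thm:three}). When $d=1$, it suffices that $\partial_{12}c\,\partial_{13}c\,\partial_{23}c>0$ at one interior point. Thus $r=2$ is the exact threshold for generic $d$-dimensionality. For large $K$, an open set of costs comes within $\eps$ of the exponent $rd/2$. This holds for Hausdorff dimension if $r\le3$, and for packing dimension for all $r$ (Theorem~\ref{thm:many}).

\paragraph{Scope of the results.}
The marginals in these examples depend on the cost. They can be chosen with continuous densities, which are not bounded below; the large dimension is then that of the support. For the plan itself to be spread over a set of large Hausdorff dimension, we use singular marginals. We do not determine the best exponent for a fixed $K$ when $r>2$. The bound \eqref{eq:main} is void for $\cC^\infty$ costs. There we show that, generically, plans with absolutely continuous marginals are concentrated on sets of dimension at most $\sqrt{Kd(d+3)}$ (Proposition~\ref{prop:smooth}).

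\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:generic} proves the upper bounds. Section~\ref{sec:cantor} reduces the construction of fractal plans to finite combinatorial problems, which Section~\ref{sec:fractal} solves. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open questions. Appendix~\ref{sec:appendix} contains the remaining proofs and the classical results that we use.

\section{Preliminaries and contact sets}\label{sec:prelim}

\noindent\textbf{Notation and setting.}
Put $E=(\R^d)^K$. For noninteger $r$, $\cC^r(X)$ is the H\"older space. A set is residual if it contains a countable intersection of dense open sets. We write $\dim_H$ and $\dim_P$ for Hausdorff and packing dimension. The letters $C$ and $\kappa$ denote large and small positive constants. For $\bx^1,\dots,\bx^K\in E$, the \emph{mixed tuple} with these \emph{parents} is
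\[
[\bx^1,\dots,\bx^K]=(x^1_1,\dots,x^K_K).
\]

\noindent\textbf{Conjugate families.}
For $\bff=(f_1,\dots,f_K)$, set $\oplus\bff(\bx)=\sum_kf_k(x_k)$. The class $\cN_c$ consists of the real-valued families such that
\begin{equation}\label{eq:conj}
f_k(x_k)=\inf_{(x_l)_{l\ne k}}\Big\{c(\bx)-\sum_{l\ne k}f_l(x_l)\Big\}\qquad(k=1,\dots,K)
\end{equation}
and $f_k(0)=0$ for $k<K$. We use the following facts for continuous costs \cite[Theorems 5 and 7]{CAB}.
\begin{itemize}
\item[(F1)] $\cN_c$ consists of continuous families bounded by $(2K-1)\|c\|_\infty$. It is compact in the uniform norm and contains a dual maximizer for every $\boldsymbol\mu$.
\item[(F2)] The Hausdorff distance between $\cN_c$ and $\cN_{\tilde c}$ is at most $(2^K-1)\|c-\tilde c\|_\infty$.
\end{itemize}
A \emph{contact set of $c$} is a set $\{c=\oplus\bff\}$ with $\bff\in\cN_c$. It is compact, and it projects onto each $X_k$ by \eqref{eq:conj}. By (F1), the support of any optimal plan lies in a contact set.

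\begin{lemma}[Entropy of the conjugate classes]\label{lem:entropy}
For $L\ge1$ and $0<\eps\le1$, there is a set $\mathcal F_{L,\eps}$ of at most $\exp(C_L\eps^{-d/2})$ continuous families with the following property. If $\|c\|_{\cC^2}\le L$ and $\bff\in\cN_c$, then $\|{\oplus\bff}-{\oplus\bh}\|_\infty\le\eps$ for some $\bh\in\mathcal F_{L,\eps}$.
\end{lemma}

\begin{proof}
By \eqref{eq:conj}, $f_k$ is $CL$-Lipschitz and $f_k-CL|\cdot|^2$ is concave. It is bounded by (F1). Apply Bronshtein's theorem (S1) to each component, with precision $\eps/K$.
\end{proof}

\section{Dimension bounds for generic costs}\label{sec:generic}

\subsection{Costs of finite smoothness}

\begin{theorem}[Generic dimension of contact sets]\label{thm:generic}
Let $2\le r<\infty$.
\begin{enumerate}
\item[(i)] There is a random element $g$ of $\cC^r(X)$ with the following property. For every $c\in\cC^r(X)$ and $t>0$, almost surely there is $C<\infty$ such that every contact set of $c+tg$ can be covered by
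\[
C\,\delta^{-rd/2}\big(\log(1/\delta)\big)^{3d/2}
\]
balls of radius $\delta$, for all $0<\delta\le1/2$.
\item[(ii)] For $c$ in a residual subset of $\cC^r(X)$, every contact set has Hausdorff dimension at most $rd/2$. For $r=2$, every contact set then has dimension exactly $d$.
\end{enumerate}
The upper bounds apply to the supports of all optimal plans, for all marginals.
\end{theorem}

\begin{proof}
\emph{Step 1: the perturbation.}
Let $\mathcal D_j$ be the set of closed dyadic cubes of side $2^{-j}$ in $X$. By rescaling one smooth function, choose $\chi_Q$ equal to $1$ on $Q$ and supported in the concentric cube of twice the side. Let the $\xi_Q$ be independent with density $\frac12e^{-|x|}$, and put
\[
g=\sum_{j\ge1}a_j\sum_{Q\in\mathcal D_j}\xi_Q\chi_Q,\qquad a_j=j^{-3}2^{-rj}.
\]
The $j$-th term has $\cC^r$ norm at most $Cj^{-3}\max_{Q\in\mathcal D_j}|\xi_Q|$, whose expectation is $O(j^{-2})$. The series therefore converges in $\cC^r(X)$ almost surely. Set $c'=c+tg$.

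\emph{Step 2: one family.}
Split $\mathcal D_j$ into $2^{Kd}$ classes according to the parity of the position. Then $\chi_Q$ vanishes on the other cubes of the class of $Q$. Fix a class $\mathcal D$ and a continuous family $\bh$, and condition on all the variables $\xi_Q$ with $Q\notin\mathcal D$. For $Q\in\mathcal D$,
\[
m_Q:=\min_Q\,(c'-\oplus\bh)=ta_j(\xi_Q-u_Q),
\]
where the numbers $u_Q$ are fixed by the conditioning.

Put $\eps_j=ta_j/6$. Call $Q$ \emph{violated} if $m_Q<-\eps_j$, and \emph{tight} if $-\eps_j\le m_Q\le2\eps_j$. Tightness means that $\xi_Q$ lies in an interval of length $1/2$. Shifting this interval to the left by $1/2$ changes the density by a factor at most $e^{1/2}<2$. Hence
\[
\mathbb P(Q\text{ tight})\le2\,\mathbb P(Q\text{ violated}).
\]
If $Z$ is the number of tight cubes, independence gives
\[
\mathbb E\big[(3/2)^Z\mathbf 1_{\{\text{no cube is violated}\}}\big]
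=\prod_{Q\in\mathcal D}\Big(1-\mathbb P(Q\text{ violated})+\tfrac12\mathbb P(Q\text{ tight})\Big)\le1 .
\]
So the probability that no cube is violated and $Z\ge n$ is at most $(2/3)^n$.

\emph{Step 3: all families.}
Fix an integer $L$ and take $n=3(C_L+1)\eps_j^{-d/2}$. For large $j$, a union bound over $\bh\in\mathcal F_{L,\eps_j}$ and over the classes gives probability at most $2^{Kd}\exp(-\eps_j^{-d/2})$. This is summable. Almost surely, for every $L$, none of these events occurs once $j$ is large.

Choose $L\ge\|c'\|_{\cC^2}$. Given $\bff\in\cN_{c'}$, take $\bh$ from Lemma~\ref{lem:entropy}. No cube is violated, because $\oplus\bff\le c'$, and every cube meeting $\{c'=\oplus\bff\}$ is tight. For large $j$, uniformly in $\bff$, the contact set thus meets at most $C(j^32^{rj})^{d/2}$ cubes of $\mathcal D_j$. This proves (i).

\emph{Step 4: category.}
For $q>rd/2$ and $\eps>0$, let $\mathcal O_{q,\eps}$ be the set of costs all of whose contact sets have a finite cover by open balls with radii satisfying $\sum_i r_i^q<\eps$. It is dense, by (i) with $t\to0$.

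It is also open. Otherwise, there are $c_n\to c\in\mathcal O_{q,\eps}$ and $\bff^n\in\cN_{c_n}$ whose contact sets have no such cover. By (F1) and (F2), a subsequence of $(\bff^n)$ converges uniformly to some $\bff\in\cN_c$. The sets $\{c_n=\oplus\bff^n\}$ then eventually lie in any open neighbourhood of $\{c=\oplus\bff\}$, a contradiction.

Intersecting over rational $q$ and $\eps$ gives the upper bound in (ii). A contact set projects onto $X_1$, so its dimension is at least $d$.
\end{proof}

\subsection{Smooth costs and absolutely continuous marginals}

A dimension count gives a complementary bound that does not depend on $r$.

\begin{proposition}[A square-root bound]\label{prop:smooth}
Let $3\le r\le\infty$, and let $s$ be the largest integer with $s(s+1)\le Kd(d+3)$. For $c$ in a residual subset of $\cC^r(X)$, every optimal plan with absolutely continuous marginals is concentrated on a set of Hausdorff dimension at most $s$.
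\end{proposition}

\begin{proof}
The symmetric matrices $Z$ on $E$ with $\dim\ker Z>s$ form a finite union of manifolds of codimension at least $(s+1)(s+2)/2$. This exceeds $Kd(d+1)/2+Kd$. As $B$ ranges over the symmetric block-diagonal matrices and $\bx$ over $X$, the matrices $Z+B-D^2c(\bx)$ therefore form a null set. After adding an arbitrarily small quadratic form to $c$, we have
\begin{equation}\label{eq:corank}
\dim\ker\big(D^2c(\bx)-B\big)\le s\qquad\text{for all }\bx\text{ and }B.
\end{equation}
For $|B|\le L$ this condition is open, so \eqref{eq:corank} holds on a residual set.

Let $\pi$ be optimal, with support in $\Gamma=\{c=\oplus\bff\}$. By (S2), at $\pi$-almost every $\bx$, each $x_k$ is an interior point at which $f_k$ has a second-order expansion. There,
\[
(c-\oplus\bff)(\bx+\by)=\tfrac12H\by\cdot\by+o(|\by|^2),
\]
with $H\ge0$ and $\dim\ker H\le s$. Thus $\dist(\by,\ker H)=o(|\by|)$ when $\bx+\by\in\Gamma$, and (S3) applies.
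\end{proof}

\section{Strictly splitting Cantor sets}\label{sec:cantor}

\subsection{Strict splitting and unique optimal plans}

\begin{definition}[Strictly splitting set]
A compact set $\Gamma\subset X$ is \emph{strictly splitting} if there are continuous functions $F_k:\Gamma\to\R$ such that the \emph{slack}
\[
c([\bx^1,\dots,\bx^K])-\sum_{k=1}^KF_k(\bx^k),\qquad \bx^1,\dots,\bx^K\in\Gamma,
\]
is zero when all the parents are equal, and positive otherwise.
\end{definition}

\begin{lemma}[Uniqueness]\label{lem:unique}
Every probability measure on a strictly splitting set $\Gamma$ is the unique optimal plan for its marginals.
\end{lemma}

\begin{proof}
Suppose that $\bx\ne\by$ in $\Gamma$ and $x_k=y_k$. Taking $\by$ as the $k$-th parent and $\bx$ for the others gives $F_k(\by)<F_k(\bx)$. By symmetry, the reverse inequality also holds, which is absurd. Each projection is thus injective on $\Gamma$, and $F_k(\bx)=f_k(x_k)$ with $f_k$ continuous. On the product of the projections, $c\ge\oplus\bff$, with equality exactly on $\Gamma$. The optimal plans are therefore the couplings carried by $\Gamma$. Such a coupling is determined by its first marginal.
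\end{proof}

The next lemma, proved in Appendix~\ref{sec:appendix}, allows us to pass to marginals with densities. We write $D^2_{kl}c$ for the $d\times d$ blocks of the Hessian.

\begin{lemma}[Marginals with densities]\label{lem:density}
Let $c\in\cC^2(X)$, and let $U\subset X$ be an open ball on which $D^2_{1k}c$ is invertible for all $k\ge2$. Let $\Gamma\subset U$ be a strictly splitting set whose isolated points are dense in $\Gamma$. Then there are marginals with continuous densities whose optimal plan is unique and has support containing $\Gamma$. The densities can be taken smooth if $c$ is smooth.
\end{lemma}

\subsection{Plane fields and digit systems}

A subspace $V\subset E$ is \emph{$m$-spanning} if, for $2\le j\le m$, every homogeneous polynomial of degree $j$ on $V$ is the restriction of $\sum_kP_k(y_k)$, with each $P_k$ homogeneous of degree $j$. This is an open condition in the Grassmannian.

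A \emph{model} is a positive semidefinite matrix $H_0$ on $E$ whose kernel $V_0$ is $2$-spanning and whose blocks $(H_0)_{1k}$, $k\ge2$, are invertible. Every $2$-spanning $V_0$ that contains no nonzero vector supported in a single factor is the kernel of a model. Indeed, for each $k$, some linear map $G:E\to\R^d$ vanishing on $V_0$ has an invertible $k$-th block. A generic such map therefore has all its blocks invertible. Add to $G^TG$ a small positive multiple of the projection onto $V_0^\perp$.

\begin{lemma}[Persistence of a degenerate Hessian]\label{lem:field}
Let $H_0$ be a model and $\cV$ a neighbourhood of $V_0$. There is an open set $\cU\subset\cC^2(X)$ that contains every cost whose off-diagonal Hessian blocks equal those of $H_0$ at some interior point, and has the following property. If $2<r\le3$ and $c\in\cU\cap\cC^r(X)$, then on some open ball $U\subset X$ there are $(r-2)$-H\"older fields of symmetric matrices $B_k(\bz)$ and subspaces $V(\bz)\in\cV$ such that
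\[
H(\bz):=D^2c(\bz)-\operatorname{diag}(B_1(\bz),\dots,B_K(\bz))
\]
has kernel $V(\bz)$ and satisfies $H(\bz)\by\cdot\by\ge\kappa\dist(\by,V(\bz))^2$. The blocks $D^2_{1k}c$, $k\ge2$, are invertible on $U$.
\end{lemma}

\begin{proof}
Write a symmetric matrix $A$ near $H_0$ as $\left(\begin{smallmatrix}A'&M\\M^T&A''\end{smallmatrix}\right)$ on $V_0\oplus V_0^\perp$. Then $A''>0$. If the Schur complement $S(A)=A'-M(A'')^{-1}M^T$ vanishes, then $A\ge0$, and its kernel is a graph over $V_0$ that depends smoothly on $A$. The derivative of $S$ at $H_0$ sends a quadratic form to its restriction to $V_0$. Since $V_0$ is $2$-spanning, this derivative is already onto on block-diagonal forms. The implicit function theorem gives a smooth block-diagonal map $B(A)$, with $B(H_0)=0$ and $S(A-B(A))=0$.

Let $A(\bz)$ be $D^2c(\bz)$ with its diagonal blocks replaced by those of $H_0$. Let $\cU$ consist of the costs for which $|A(\bz)-H_0|<\kappa$ at some interior point. Near that point, put $H=A-B(A)$.
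\end{proof}

The field $V(\bz)$ need not have integral manifolds. We shall follow it along a tree instead, using the following finite data.

\begin{definition}[Digit system]
A \emph{digit system} on $\cV$ with ratio $\rho\in(0,\frac12]$ is a finite coloured set $\cA$ together with Lipschitz maps $v_a:\cV\to E$, $a\in\cA$. For every $V\in\cV$, the vectors $v_a=v_a(V)$ must lie in the unit ball of $V$ and satisfy:
\begin{itemize}
\item[(D1)] $|v_a-v_{a'}|\ge10K\rho$ whenever $a\ne a'$;
\item[(D2)] the distance from $[v_{a_1},\dots,v_{a_K}]$ to $V$ is either zero or at least $10K\rho$;
\item[(D3)] if that distance is zero and $a_1,\dots,a_K$ have the same colour, then $a_1=\dots=a_K$.
\end{itemize}
A \emph{code} is a digit system with a single colour.
\end{definition}

At each level of the tree we branch over all of $\cA$, so that distinct digits may collide in every coordinate. Their colours are recorded by a code, at a later level. The delay increases the dimension, and the smoothness of the cost determines how long it can be.

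\begin{proposition}[Construction with delayed colours]\label{prop:cantor}
Let $2<r\le3$ and $\lambda=r/2$, and let $c$, $\cV$, $U$ be as in Lemma~\ref{lem:field}. Suppose that $\cV$ carries a digit system $(v_a)_{a\in\cA}$ with ratio $\rho_1$ and at most $2^p$ colours, and a code $(w_b)$ with ratio $\rho_2$ and $2^q$ elements, where $1\le q\le p\le\lambda q$. Put $\rho=\rho_1\rho_2$. Then $U$ contains a strictly splitting set that is bi-Lipschitz equivalent to $\cA^{\mathbb N}$, where sequences first differing at index $n$ are at distance $\rho^n$. Its Hausdorff dimension is $\log|\cA|/\log(1/\rho)$.
\end{proposition}

\begin{proof}
\emph{Step 1: the set.}
Write each colour as a word of $p$ bits, and label the code by words of $q$ bits. Given $\omega=(a_n)_{n\ge1}$, concatenate the colours of $a_1,a_2,\dots$ and cut the result into words $b_1,b_2,\dots$ of length $q$. Then $b_n$ depends only on $a_1,\dots,a_n$. Conversely, the colour of $a_n$ is determined by $b_1,\dots,b_{\lceil\lambda n\rceil}$.

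Let $\bz_0$ be the centre of $U$, let $\eta>0$ be small, and put $\delta_n=\eta\rho^{n-1}$. Define
\[
\bz_n=\bz_{n-1}+\delta_n\,(v_{a_n}+\rho_1w_{b_n})(V(\bz_{n-1})),\qquad \bx(\omega)=\lim_n\bz_n .
\]
All constants below are independent of $\eta$, $n$ and $\omega$. We have $|\bz_m-\bz_{n-1}|\le2\delta_n$ for $m\ge n$. Freezing the plane field at $\bz_{n-1}$ gives
\begin{equation}\label{eq:frozen}
\bx(\omega)-\bz_{n-1}=\sum_{m\ge n}\delta_m\,(v_{a_m}+\rho_1w_{b_m})(V(\bz_{n-1}))+O(\delta_n^{r-1}).
\end{equation}
By (D1), the map $\omega\mapsto\bx(\omega)$ is bi-Lipschitz for small $\eta$.

\emph{Step 2: the potentials.}
Set
\[
P_k^{\bz}(x)=\nabla_kc(\bz)\cdot(x-z_k)+\tfrac12B_k(\bz)(x-z_k)\cdot(x-z_k).
\]
Taylor's formula reads
\begin{equation}\label{eq:taylor}
c(\bx)=c(\bz)+\sum_kP_k^{\bz}(x_k)+\tfrac12H(\bz)(\bx-\bz)\cdot(\bx-\bz)+O(|\bx-\bz|^r).
\end{equation}
Define the continuous functions
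\[
F_k(\omega)=\sum_{m\ge1}P_k^{\bz_{m-1}}(z_{m,k})\quad(k\ge2),\qquad F_1(\omega)=c(\bx(\omega))-\sum_{k\ge2}F_k(\omega).
\]
The quadratic polynomial $P_k^{\bz_{m-1}}-P_k^{\bz_{m-1}}(z_{m,k})-P_k^{\bz_m}$ vanishes at $z_{m,k}$ and has Hessian $O(\delta_m^{r-2})$. Its gradient at that point is
\[
-\big(H(\bz_{m-1})(\bz_m-\bz_{m-1})\big)_k+O(\delta_m^{r-1})=O(\delta_m^{r-1}),
\]
because the step lies in $V(\bz_{m-1})$. Its value at $x_k(\omega)$ is therefore $O(\delta_m^r)$. Summing over $m\ge n$, we obtain
\begin{equation}\label{eq:whitney}
F_k(\omega)=\gamma_{k,n}+P_k^{\bz_{n-1}}(x_k(\omega))+O(\delta_n^r)
\end{equation}
for $k\ge2$, where $\gamma_{k,n}$ depends only on $a_1,\dots,a_{n-1}$. For $\bx=\bx(\omega)$ and $\bz=\bz_{n-1}$, the quadratic term in \eqref{eq:taylor} is $O(\delta_n^{2r-2})$, by \eqref{eq:frozen}. Hence \eqref{eq:whitney} also holds for $k=1$, with $\sum_k\gamma_{k,n}=c(\bz_{n-1})$.

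\emph{Step 3: the slack.}
Suppose that $\omega^1,\dots,\omega^K$ are not all equal, and let $n$ be the first index at which they do not all agree. They share the point $\bz=\bz_{n-1}$. Put $V=V(\bz)$ and $\bx=[\bx(\omega^1),\dots,\bx(\omega^K)]$. By \eqref{eq:taylor} and \eqref{eq:whitney},
\begin{equation}\label{eq:slack}
c(\bx)-\sum_kF_k(\omega^k)\ge\kappa\dist(\bx-\bz,V)^2-C\delta_n^r .
\end{equation}
By \eqref{eq:frozen}, up to $O(\delta_n^{r-1})$, the vector $\bx-\bz$ is a series of mixed tuples. They come alternately from the digit system and the code, with coefficients $\delta_n,\rho_1\delta_n,\delta_{n+1},\rho_1\delta_{n+1},\dots$

Some term of index at most $\lceil\lambda n\rceil$ lies outside $V$. Indeed, if the first term lies in $V$, then the $n$-th digits do not all have the same colour, by (D3). The code words then disagree at some index between $n$ and $\lceil\lambda n\rceil$, and (D3) applies to the code.

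Consider the first term outside $V$. Let $m$ be its index, $t$ its coefficient, and $\rho_i$ the ratio of its system. Its distance to $V$ is at least $10K\rho_it$, by (D2). The later terms have total norm at most $2K\rho_it$. Since $\rho_it\ge\delta_{m+1}$ and $\lambda\le r-1$,
\[
\dist(\bx-\bz,V)\ge\eta\rho^{\lambda n+1}-C\eta^{r-1}\rho^{\lambda n}\ge\tfrac12\eta\rho^{\lambda n+1}
\]
for small $\eta$. As $2\lambda=r$, the right-hand side of \eqref{eq:slack} is at least $(\kappa\eta^2-C\eta^r)\rho^{rn}$. This is positive for small $\eta$, because $r>2$.
\end{proof}

The proposition yields two kinds of optimal plans. First, by Lemma~\ref{lem:unique}, the image of the uniform measure on $\cA^{\mathbb N}$ is a unique optimal plan. It vanishes on every set of Hausdorff dimension less than $\log|\cA|/\log(1/\rho)$.

Second, fix $a_*\in\cA$ and keep the sequences that either avoid $a_*$ or are constant from its first occurrence on. They form a closed set with dense isolated points. Lemma~\ref{lem:density} gives marginals with densities whose unique optimal plan $\pi$ satisfies
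\begin{equation}\label{eq:dimension}
\dim_H\operatorname{supp}\pi\ge\frac{\log(|\cA|-1)}{\log(1/\rho_1)+\log(1/\rho_2)} .
\end{equation}

\section{Stable fractal plans}\label{sec:fractal}

\subsection{Three marginals}

\begin{theorem}[Fractal plans for an open set of costs]\label{thm:three}
Let $K=3$ and $d\ge1$. There is a nonempty open set $\cU\subset\cC^2(X)$ with the following property. For $2<r\le3$, $\eps>0$ and $c\in\cU\cap\cC^r(X)$, there are marginals with continuous densities whose optimal plan $\pi$ is unique and satisfies
\[
\dim_H\operatorname{supp}\pi\ge d+\frac{d(r-2)}{dr+2}-\eps .
\]
The densities can be taken smooth if $c$ is smooth. For $d=1$, one can take for $\cU$ the set of all costs such that $\partial_{12}c\,\partial_{13}c\,\partial_{23}c>0$ at some interior point.
\end{theorem}

\begin{proof}
\emph{Step 1: the planes.}
For $k=1,2,3$, define $e_k\in\R^{d+1}$ by $e_k=(1,k)$ if $d=1$, and $e_k=(1,k,k^2,0,\dots,0)$ if $d\ge2$. Let $M_k:\R^{d+1}\to\R^d$ be an integer matrix with kernel $\R e_k$. Put $M=(M_1,M_2,M_3)$ and $V_*=M\R^{d+1}$.

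The space $V_*$ is $2$-spanning. For $d=1$, the squares of three pairwise independent linear forms span the binary quadratic forms. For $d\ge2$, take a basis starting with $e_1,e_2,e_3$; every quadratic monomial then omits one of the first three variables. Also, no nonzero vector of $V_*$ is supported in a single factor.

Let $V_0$ be the image of $V_*$ under any invertible block-diagonal matrix. Every $V$ near $V_0$ has the form $L(V)V_*$, with $L(V)$ invertible, block-diagonal and smooth in $V$. To see this, parametrize $V$ smoothly by maps $M_k'$ whose kernels are close to $\R e_k$. Choose $G$ near the identity, smooth in $V$, that carries $\R e_k$ to $\ker M_k'$ for each $k$. This is possible for three independent lines, and for three distinct lines in a plane. Then $M_k'G=L_kM_k$ with $L_k$ invertible. Fix a small neighbourhood $\cV$ of $V_0$ on which $L$ is Lipschitz and $L,L^{-1}$ are bounded.

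\emph{Step 2: the digits.}
Let $\cA_N=\{1,\dots,N\}^{d+1}$ and $v_a(V)=(CN)^{-1}L(V)Ma$. Block-diagonal maps commute with mixing. The distance from an integer vector to the rational subspace $V_*$ is zero or at least $\kappa$. Hence (D1) and (D2) hold with ratio $\kappa/N$.

By (S4), we can colour $\{1,\dots,N\}$ with $N^{o(1)}$ colours so that no nonconstant three-term progression is monochromatic. Colour $a\in\cA_N$ by its first coordinate together with the colour of its second coordinate. This uses $N^{1+o(1)}$ colours.

If $[v_{a_1},v_{a_2},v_{a_3}]\in V$, then $a_k=u+t_ke_k$ for some $u\in\R^{d+1}$ and $t_k\in\R$. Suppose that the colours agree. The first coordinates give $t_1=t_2=t_3=t$. The second coordinates then form a monochromatic progression with difference $t$, so $t=0$. This proves (D3). In particular, a largest colour class is a code with $N^{d-o(1)}$ elements and ratio $\kappa/N$.

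\emph{Step 3: the count.}
Use $\cA_N$ as the digit system, with $p=(1+o(1))\log_2N$ and $q=\lceil p/\lambda\rceil$. Take a code with $2^q$ elements inside $\cA_{N'}$, where $N'=N^{1/(\lambda d)+o(1)}$. As $N\to\infty$, the right-hand side of \eqref{eq:dimension} tends to
\[
\frac{d+1}{1+1/(\lambda d)}=d+\frac{d(r-2)}{dr+2}.
\]
The neighbourhood $\cV$ does not depend on $N$. Lemma~\ref{lem:field}, applied to a model with kernel $V_0$, supplies $\cU$.

Finally, let $d=1$ and suppose that the sign condition holds at a point. There are nonzero reals $n_1,n_2,n_3$ with $n_kn_l=\partial_{kl}c$ at that point, for $k\ne l$. The matrix $(n_kn_l)$ is a model. Its kernel is a diagonal image of $V_*$, since both planes have normals with no zero entry.
\end{proof}

\subsection{Many marginals}

\begin{theorem}[Sharpness of the generic exponent]\label{thm:many}
Let $d\ge1$, $2<r<\infty$ and $\eps>0$. For every sufficiently large $K$, there is a nonempty open set $\cU\subset\cC^2(X)$ such that each $c\in\cU\cap\cC^r(X)$ has optimal plans $\pi$ and $\pi'$ with
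\[
\dim_H\operatorname{supp}\pi\ge\frac{\min(r,3)\,d}{2}-\eps,\qquad
\dim_P\operatorname{supp}\pi'\ge\frac{rd}{2}-\eps .
\]
Each is the unique optimal plan for its marginals. These marginals have continuous densities, which can be taken smooth if $c$ is smooth.
\end{theorem}

Say that an $s$-dimensional subspace $V\subset E$ is in \emph{general position} if any $s$ of the $Kd$ scalar coordinates are independent on $V$. For $d\le s\le(K-1)d$, put
\[
\beta=\frac{Kd-s}{K-1}\in(0,d].
\]
Given $\phi:V\to V^\perp$, the \emph{defect} of $u+w\in V\oplus V^\perp$ is $|w-\phi(u)|$. The next two statements are proved in Appendix~\ref{sec:appendix}.

\begin{lemma}[Random selection]\label{lem:random}
Let $V$ be in general position. There is $\kappa>0$, locally uniform in $V$, with the following property. Let $\phi$ be $\kappa$-Lipschitz with $\phi(0)=0$, and let $0<\tau\le1$. The graph of $\phi$ over the unit ball contains at least $\kappa\tau^{-\beta}$ points that are $\kappa\tau^{\beta/s}$-separated, and whose mixed tuples have defect at least $\tau$ unless all the parents are equal.
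\end{lemma}

\begin{proposition}[Construction to higher order]\label{prop:packing}
Let $r>2$, and let $m$ be the largest integer less than $r$. Let $H_0$ be a model whose kernel is $s$-dimensional, $m$-spanning and in general position. For small $\cV$, let $\cU$ be given by Lemma~\ref{lem:field}, and let $c\in\cU\cap\cC^r(X)$. Then $U$ contains a strictly splitting set with dense isolated points and packing dimension at least
\[
\sigma=\frac{d+\nu}{1+\nu/s},\qquad\text{where }\nu=\beta\Big(\frac r2-1\Big).
\]
\end{proposition}

With many marginals, nearby planes are no longer related by block-diagonal maps. To make the collisions between digits persist, we use digits that are polynomials in the slopes of the plane.

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Put $\lambda=\min(r,3)/2$, and let $m$ be the largest integer less than $r$. Let $s$ be a large multiple of $d$, and let $K\ge s/d+\binom{s+m-1}{m}$.

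\emph{Step 1: the plane.}
Write $\by=(\by',\by'')$, where $\by'$ consists of the first $s$ scalar coordinates. Let $V_\theta=\{\by''=\theta\by'\}$. The matrix $\theta$ has $R=(Kd-s)s$ entries $\theta_1,\dots,\theta_R$.

There is a nonzero integer polynomial $\Phi$ such that $V_\theta$ is in general position and $m$-spanning whenever $\Phi(\theta)\ne0$. General position asks that all minors of $\theta$ be nonzero. For spanning, the first coordinates of the factors $k>s/d$ are $K-s/d$ arbitrary linear forms in $\by'$. The $j$-th powers of linear forms span the homogeneous polynomials of degree $j$, a space of dimension at most $K-s/d$ for $j\le m$. Spanning in degree $j$ is thus certified by a determinant that is not identically zero.

Choose $D\ge\deg\Phi$ with $(1+1/D)^R\le2$. Set
\[
n=(D+1)^R,\qquad \zeta=2^{1/n},\qquad \theta^0_i=\zeta^{(D+1)^{i-1}} .
\]
Let $P\ne0$ be an integer polynomial of degree at most $D$ in each variable, with coefficients bounded by $T$. At $\theta^0$, its monomials are distinct powers $\zeta^j$ with $0\le j<n$. Since $\zeta$ has degree $n$, the number $P(\theta^0)$ is a nonzero algebraic integer. Its norm has modulus at least $1$, and its conjugates have modulus at most $2nT$. Therefore
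\begin{equation}\label{eq:liouville}
|P(\theta^0)|\ge(2nT)^{-(n-1)} .
\end{equation}
In particular $\Phi(\theta^0)\ne0$. Fix a model with kernel $V_0=V_{\theta^0}$.

\emph{Step 2: the digits.}
Let $\cA$ be the set of $s$-tuples of polynomials in $\theta$ of degree less than $D$ in each variable, with all coefficients in $\{1,\dots,N\}$. Then $|\cA|=N^{sD^R}\ge N^{sn/2}$. Put
\[
v_a(V_\theta)=(CN)^{-1}\big(a(\theta),\theta a(\theta)\big).
\]
Give each digit its own colour, so that (D3) is automatic.

For a mixed tuple $\by$ of these vectors, $\dist(\by,V_\theta)$ is comparable to $|\by''-\theta\by'|$. The entries of $CN(\by''-\theta\by')$ are integer polynomials of degree at most $D$ in each variable, with coefficients bounded by $2sN$. The same holds for the entries of $a-a'$. Each of these finitely many polynomials either vanishes identically or satisfies \eqref{eq:liouville}. Thus (D1) and (D2) hold with $\rho_1=\kappa N^{-n}$, on a neighbourhood of $V_0$ that depends on $N$.

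\emph{Step 3: the code and the count.}
Let $p=\lceil\log_2|\cA|\rceil$ and $q=\lceil p/\lambda\rceil$. Apply Lemma~\ref{lem:random} to $V_0$ with $\phi=0$, and project the points orthogonally onto nearby planes. On a small neighbourhood of $V_0$, this gives a code with $2^q$ elements and ratio $\rho_2=\kappa2^{-q/\beta}$. As $N\to\infty$, the right-hand side of \eqref{eq:dimension} is at least
\[
\Big(\frac2s+\frac1{\lambda\beta}\Big)^{-1}-o(1).
\]
For fixed $s$, we have $\beta\to d$ as $K\to\infty$. Choosing $s$, then $K$, then $N$ large makes this bound exceed $\lambda d-\eps$. The same choice makes the exponent $\sigma$ of Proposition~\ref{prop:packing} exceed $rd/2-\eps$. Take $\cV$ small enough for both constructions, and apply Lemmas~\ref{lem:field} and~\ref{lem:density}.
\end{proof}

To summarize, let $\Delta_K^H(r)$ be the supremum of the numbers $\sigma$ such that every cost in some nonempty open subset of $\cC^r(X)$ has an optimal support of Hausdorff dimension at least $\sigma$. Define $\Delta_K^P(r)$ in the same way with packing dimension.

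\begin{corollary}[Dimensions that survive perturbation]
For every $K\ge3$, we have $\Delta_K^H(2)=\Delta_K^P(2)=d$, while
\[
d<\Delta_K^H(r)\le\Delta_K^P(r)\le\frac{rd}{2}\qquad(2<r<\infty).
\]
As $K\to\infty$, $\Delta_K^P(r)\to rd/2$ for every $r\ge2$, and $\Delta_K^H(r)\to rd/2$ for $2\le r\le3$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:generic}(i) bounds the upper box dimension, hence the packing dimension, on a dense set of costs. Every contact set is the support of an optimal plan and has dimension at least $d$. Theorem~\ref{thm:three} gives the strict inequality; for $K>3$, take Dirac masses for the remaining marginals. The limits follow from Theorem~\ref{thm:many}.
\end{proof}

\section{Related works}\label{sec:related}

\paragraph{Dimension and structure of optimal plans.}
The closest results are the signature bounds of Pass~\cite{P12,P15}. They apply to a given cost and produce Lipschitz manifolds. Theorem~\ref{thm:generic} concerns generic costs and bounds only the dimension, but it removes the dependence on $K$. Structural hypotheses give one graph in~\cite{GS,KP} and countably many graphs in~\cite{MP}. Fractal optimal maps for the repulsive harmonic cost appear in~\cite{DGN}, where they are among many minimizers. The plans constructed here are unique, and exist throughout an open set of costs. On finite spaces, sparse minimizers come from extreme points; see~\cite{FP}.

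\paragraph{Generic costs and entropy.}
McCann and Rifford~\cite{MR} prove uniqueness for generic smooth costs when two marginals are fixed. De March~\cite{DM} obtains finitely many graphs for typical smooth costs in martingale transport. Our use of a class common to all marginals rests on~\cite{CAB}. Entropy bounds for semiconcave potentials are standard in statistical transport~\cite{HSM}. Comparing entropies in order to rule out a representation by functions of fewer variables goes back to Vitushkin and Kolmogorov~\cite{KT}. Step~2 in the proof of Theorem~\ref{thm:generic} is in the spirit of smoothed analysis~\cite{BV}. The count in Proposition~\ref{prop:smooth} is the one used for generic semidefinite programs~\cite{AHO}.

\paragraph{Ingredients of the examples.}
Prescribing derivatives along a Cantor set follows Whitney~\cite{W}. Large sets tangent to a nonintegrable plane field are studied by Balogh~\cite{Ba}. The use of progression-free sets to exclude mixed triples is due to Ruzsa and Szemer\'edi~\cite{RS}. Polynomial digits with few sums of dilates appear in the work of Konyagin and \L aba~\cite{KL}.

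\section{Conclusion}\label{sec:conclusion}

The size of $\cN_c$ limits the geometry of all optimal plans at once. For generic $\cC^2$ costs, it forces dimension at most $d$. Any further H\"older regularity lets the potentials postpone the separation of different parts of a plan, and fractal optimizers become stable. With many marginals, the resulting exponent is $rd/2$, for packing dimension in general and for Hausdorff dimension when $r\le3$.

Three questions remain open. The first is the exact exponent for fixed $K$. The second is the limiting Hausdorff exponent for $r>3$. The third arises because the plans of Lemma~\ref{lem:density} are carried by countably many graphs accumulating on the fractal set. We do not know whether, for an open set of costs, a plan with absolutely continuous marginals can vanish on every $d$-dimensional set.

\appendix
\section{Appendix}\label{sec:appendix}

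\subsection{Selected proofs for the main results}

We begin with two local constructions.

\paragraph{Insertion.}
Let $\bz$ be an isolated point of a strictly splitting set. By compactness, the slack is bounded below by a positive constant when some parents, but not all, equal $\bz$. We may therefore replace $\bz$ by any strictly splitting set that is close enough to $\bz$ and whose potentials are close enough to the values $F_k(\bz)$. The result is again strictly splitting.

\paragraph{Local graphs.}
Let $c$ be $\cC^2$, and suppose that $D^2_{1k}c(\bz)$ is invertible for $k\ge2$. For large $N$, put
\[
h_k(x)=\nabla_kc(\bz)\cdot(x-z_k)-\tfrac N2|x-z_k|^2\qquad(k\ge2).
\]
Near $\bz$, the function $c-\sum_{k\ge2}h_k$ is uniformly convex in $(x_2,\dots,x_K)$. For $x_1$ near $z_1$, let $(T_k(x_1))_{k\ge2}$ be its minimizer and $h_1(x_1)$ its minimum. By the implicit function theorem, $T_k$ is $\cC^1$, with $T_k(z_1)=z_k$ and
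\[
DT_k(z_1)=-N^{-1}D^2_{k1}c(\bz)+O(N^{-2}).
\]
Each $T_k$ is thus a local diffeomorphism, smooth if $c$ is smooth. Also $\nabla h_1=\nabla_1c(\cdot,T(\cdot))$ is $\cC^1$. Near $\bz$,
\begin{equation}\label{eq:graph}
c(\bx)-\oplus\bh(\bx)\ge\kappa\sum_{k\ge2}|x_k-T_k(x_1)|^2,
\end{equation}
and both sides vanish on the graph of $T$. Small closed pieces of this graph are therefore strictly splitting. By adding constants, we can give the $h_k(z_k)$ any values with sum $c(\bz)$.

\subsubsection*{Proof of Lemma~\ref{lem:density}}
Enumerate the isolated points, and replace them one at a time by closed pieces of local graphs centred at them. Choose the pieces so that their diameters and the oscillations of their potentials tend to zero. The union is compact and the potentials are continuous on it. It is strictly splitting, because any $K$ parents are present at some finite stage.

On each piece, take the measure whose first marginal is a smooth bump that is positive at the centre. All its marginals have continuous, compactly supported densities, which are smooth if $c$ is smooth. Sum these measures with positive weights that decrease fast enough, normalize, and apply Lemma~\ref{lem:unique}. The support contains the isolated points of $\Gamma$, and hence $\Gamma$. \hfill$\Box$

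\subsubsection*{Proof of Lemma~\ref{lem:random}}
Fix a partition $I_1,\dots,I_j$ of $\{1,\dots,K\}$ with $j\ge2$. Given $u_1,\dots,u_j\in V$, form the mixed tuple $u+w$ that takes its coordinates in $I_i$ from $u_i+\phi(u_i)$. Put $\Psi(u_1,\dots,u_j)=w-\phi(u)$.

For $\phi=0$, this is a linear map $\Psi_0$. The mixed tuples then fill the direct sum of the projections of $V$ onto the blocks, and this sum contains $V$. By general position,
\[
\operatorname{rank}\Psi_0=\sum_{i=1}^j\min(s,d|I_i|)-s .
\]
If some block has $d|I_i|\ge s$, the rank is at least $(j-1)d$. Otherwise it equals $Kd-s=(K-1)\beta$. In both cases it is at least $(j-1)\beta$.

The difference $\Psi-\Psi_0$ has Lipschitz constant $O(\operatorname{Lip}\phi)$. If this is small, the set $\{|\Psi|<\tau\}$ meets each translate of $(\ker\Psi_0)^\perp$ in a set of diameter $O(\tau)$. For independent uniform points of the unit ball, Fubini's theorem gives
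\[
\mathbb P(|\Psi|<\tau)\le C\tau^{(j-1)\beta}.
\]

Sample $n=\lfloor\kappa_0\tau^{-\beta}\rfloor$ such points, with $\kappa_0$ small. If $n\le1$, a single point proves the lemma. Otherwise, the expected number of mixed tuples with unequal parents and defect less than $\tau$ is at most
\[
C\sum_{j=2}^Kn^j\tau^{(j-1)\beta}\le\frac n4 .
\]
The expected number of pairs at distance less than $\kappa_0n^{-1/s}$ is also at most $n/4$. For some sample, deleting one point from each such tuple and pair leaves at least $n/2$ points. \hfill$\Box$

\subsubsection*{Proof of Proposition~\ref{prop:packing}}
We use Lemma~\ref{lem:field} with $\min(r,3)$ in place of $r$. Take $\cV$ so small that its closure consists of $m$-spanning planes in general position.

\emph{Step 1: a normal form.}
Fix $\bz\in U$, and write $\by=u+w\in V(\bz)\oplus V(\bz)^\perp$. Start from the Taylor polynomial of degree $m$ of $c(\bz+\by)-c(\bz)$. After subtracting polynomials of degree at most two in the single variables $y_k$, it becomes
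\[
W(\by)=\tfrac12H(\bz)\by\cdot\by+O(|\by|^3).
\]
Near $0$, $W$ is uniformly convex in $w$. It has a smooth minimizer $w=\phi(u)=O(|u|^2)$, and the minimum $\psi(u)$ is smooth and $O(|u|^3)$.

Subtracting from $W$ a homogeneous polynomial $P$ of degree $j\ge3$ changes $\psi$ by $-P(u)+O(|u|^{j+1})$, since the old and new minimizers are both $O(|u|^2)$. By the spanning property, we can remove the terms of degree $3,\dots,m$ of $\psi$ in turn, using sums of polynomials in the single variables. Then $\psi(u)=O(|u|^{m+1})$, and $m+1\ge r$. We obtain polynomials $P_k$, with $P_k(0)=0$ and $\nabla P_k(0)=\nabla_kc(\bz)$, such that for small $\by$
\begin{equation}\label{eq:normal}
\kappa|w-\phi(u)|^2-C|\by|^r\le c(\bz+\by)-c(\bz)-\sum_kP_k(y_k)\le C|w-\phi(u)|^2+C|\by|^r .
\end{equation}
Moreover $|D\phi(u)|\le C|u|$. The constants and the coefficients of the $P_k$ are controlled locally uniformly in $\bz$.

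\emph{Step 2: a cluster at scale $\ell$.}
The map $\ell^{-1}\phi(\ell\,\cdot)$ is $O(\ell)$-Lipschitz on the ball of radius $2K$. Extend it by composing with the radial retraction onto that ball. Apply Lemma~\ref{lem:random} with $\tau=\Lambda\ell^{r/2-1}$, and rescale. For small $\ell$, we get at least $\kappa\ell^{-\nu}$ points within $2\ell$ of $\bz$, separated by $\kappa\ell^{1+\nu/s}$.

Given numbers $\gamma_k$ with sum $c(\bz)$, put $F_k(\bz+\by)=\gamma_k+P_k(y_k)$ for $k\ge2$ at these points, and $F_1=c-\sum_{k\ge2}F_k$. By \eqref{eq:normal}, $F_1=\gamma_1+P_1+O(\ell^r)$. For unequal parents, the slack is at least $(\kappa\Lambda^2-C)\ell^r$. The cluster is therefore strictly splitting for a fixed large $\Lambda$.

\emph{Step 3: many clusters.}
Take an arbitrarily small piece of a local graph through a given point of $U$, with potentials $\bh$. Choose at least $\kappa(\Lambda'\ell)^{-d}$ points $\bz$ on it whose first coordinates are $\Lambda'\ell$-separated. Replace each of them by a cluster with $\gamma_k=h_k(z_k)$. Since $\nabla h_k(z_k)=\nabla_kc(\bz)$, we have $F_k=h_k+O(\ell^2)$ on each cluster.

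If the parents do not all lie in one cluster, then $|x_k-T_k(x_1)|\ge(\kappa\Lambda'-C)\ell$ for some $k$. By \eqref{eq:graph}, the slack is positive for a fixed large $\Lambda'$. The union is thus a finite strictly splitting set. It has at least $\kappa\ell^{-d-\nu}$ points, separated by $\kappa\ell^{1+\nu/s}$. Here $\kappa$ depends on the piece but not on $\ell$, which can be arbitrarily small.

\emph{Step 4: iteration.}
Start from one active point of $U$. At stage $i$, replace each active point, by insertion, with a set from Step~3. We can arrange that, for some $\delta<1/i$, this set is $3\delta$-separated and has at least $2+\delta^{-\sigma+1/i}$ points. In each new set, leave one point fixed for good and declare the others active.

Let $m_i>0$ be the least slack for unequal parents at stage $i$. Make all later insertions so small that together they change each slack by less than $m_i/2$, and move points and potentials by less than every $\delta$ used at stage $i$. The points and potentials then converge uniformly along the resulting tree, and the limit is a strictly splitting set. The fixed points are isolated and dense in it. The limits of active points form a compact subset, each nonempty relatively open part of which has upper box dimension at least $\sigma$. By (S5), its packing dimension is at least $\sigma$. \hfill$\Box$

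\subsection{Supporting results}

\begin{itemize}
\item[(S1)] (Bronshtein~\cite{Br}.) The concave functions on $[0,1]^d$ that are bounded by $L$ and $L$-Lipschitz have a uniform $\eps$-net of cardinality at most $\exp(C_{L,d}\,\eps^{-d/2})$, for $0<\eps\le1$.
\item[(S2)] (Alexandrov; see~\cite{EG}.) A concave function has a second-order Taylor expansion at almost every interior point of its domain.
\item[(S3)] (See~\cite[Chapter 15]{Ma}.) Suppose that each $x\in A\subset\R^n$ admits a subspace $V$ of dimension at most $s$ such that $\dist(y-x,V)=o(|y-x|)$ as $y\to x$ in $A$. Then $A$ is covered by countably many Lipschitz images of subsets of $\R^s$.
\item[(S4)] (Behrend~\cite{Be}.) The set $\{1,\dots,N\}$ has a subset of size $N^{1-o(1)}$ with no nonconstant three-term arithmetic progression. By a union bound, $N^{o(1)}$ random translates of this subset cover $\{1,\dots,N\}$ with positive probability. This gives the colouring used in Theorem~\ref{thm:three}.
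\item[(S5)] (See~\cite[Chapter 3]{Fa}.) For bounded sets, Hausdorff dimension is at most packing dimension, which is at most upper box dimension. If $F$ is compact and nonempty, and every nonempty relatively open subset of $F$ has upper box dimension at least $\sigma$, then $\dim_PF\ge\sigma$.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{AHO} F. Alizadeh, J.-P. Haeberly and M. Overton. Complementarity and nondegeneracy in semidefinite programming. \emph{Math. Program.} 77, 1997.
\bibitem{Ba} Z. Balogh. Size of characteristic sets and functions with prescribed gradient. \emph{J. Reine Angew. Math.} 564, 2003.
\bibitem{Be} F. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA} 32, 1946.
\bibitem{BV} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.} 35, 2006.
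\bibitem{Br} E. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17, 1976.
\bibitem{CAB} Y. Cheryala, M. Z. Alaya and S. Bouzebda. Mutually $c$-conjugate potentials in multimarginal optimal transport: dual representation and stability. arXiv:2601.17171, 2026.
\bibitem{DM} H. De March. Local structure of multi-dimensional martingale optimal transport. arXiv:1805.09469, 2018.
\bibitem{DGN} S. Di Marino, A. Gerolin and L. Nenna. Optimal transportation theory with repulsive costs. In \emph{Topological Optimization and Optimal Transport}, De Gruyter, 2017.
\bibitem{EG} L. C. Evans and R. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{Fa} K. Falconer. \emph{Fractal Geometry}, second edition. Wiley, 2003.
\bibitem{FP} G. Friesecke and M. Penka. The GenCol algorithm for high-dimensional optimal transport: general formulation and application to barycenters and Wasserstein splines. arXiv:2209.09081, 2022.
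\bibitem{GS} W. Gangbo and A. \'Swi\k{e}ch. Optimal maps for the multidimensional Monge--Kantorovich problem. \emph{Comm. Pure Appl. Math.} 51, 1998.
\bibitem{HSM} S. Hundrieser, T. Staudt and A. Munk. Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434, 2022.
\bibitem{KP} Y.-H. Kim and B. Pass. A general condition for Monge solutions in the multi-marginal optimal transport problem. \emph{SIAM J. Math. Anal.} 46, 2014.
\bibitem{KT} A. Kolmogorov and V. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem{KL} S. Konyagin and I. \L aba. Distance sets of well-distributed planar sets for polygonal norms. \emph{Israel J. Math.} 152, 2006.
\bibitem{Ma} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
\bibitem{MPW} R. McCann, B. Pass and M. Warren. Rectifiability of optimal transportation plans. \emph{Canad. J. Math.} 64, 2012.
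\bibitem{MR} R. McCann and L. Rifford. The intrinsic dynamics of optimal transport. \emph{J. \'Ec. polytech. Math.} 3, 2016.
\bibitem{MP} A. Moameni and B. Pass. Solutions to multi-marginal optimal transport problems concentrated on several graphs. \emph{ESAIM Control Optim. Calc. Var.} 23, 2017.
\bibitem{P12} B. Pass. On the local structure of optimal measures in the multi-marginal optimal transportation problem. \emph{Calc. Var. Partial Differential Equations} 43, 2012.
\bibitem{P15} B. Pass. Multi-marginal optimal transport: theory and applications. \emph{ESAIM Math. Model. Numer. Anal.} 49, 2015.
\bibitem{RS} I. Ruzsa and E. Szemer\'edi. Triple systems with no six points carrying three triangles. \emph{Colloq. Math. Soc. J\'anos Bolyai} 18, 1978.
\bibitem{W} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.} 1, 1935.
\end{thebibliography}

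\end{document}
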